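# Sharp sampling densities for μ-subenergy αBB bounds over domains with a non-degenerate minimum

Claude

*Autonomous unpublished manuscript*

**Abstract** The μ-subenergy αBB method of Kazazakis and Adjiman is run in practice with an α estimated from sampled Hessians, and it may then report an invalid lower bound. We determine how dense the sample must be, for large μ and up to constant factors. We assume a uniform α, a $C^2$ objective in $N$ variables with bounded Hessian and a unique non-degenerate interior minimizer in the node, and an incumbent that is not far above the minimum. We obtain matching sufficient and necessary conditions for every fine rectangular grid. If the incumbent exceeds the minimum by a fixed amount, a grid with equal spacings needs of the order of $(\mu/\ln\mu)^{N2^{N-1}/(2^N-1)}$ points in the worst case. With fewer points it may fathom the optimal node of a strongly convex function. In the same regime, a grid refined along one axis needs only of the order of $\mu/\ln\mu$ points in every dimension, and no sample set does better. If the incumbent does not exceed the minimum, the optimal order is $(\mu/\ln\mu)^{N/2}$. The main tool is a construction showing that the greedy bound of Bambah and Chowla is optimal, in every dimension, among functions whose Hessian is close to the identity.

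**Keywords** αBB · Subenergy · Sampling · Eigenvalue · Lattice points

## 1 Introduction

We study the lower bounding step of a branch-and-bound algorithm on a node $X\subset\mathbb R^N$, that is, the problem

$$P:\quad f^m=\min_{x\in X}f(x), \tag{1}$$

where $X$ is a box and $f$ is $C^2$. The node is fathomed when a lower bound on $f^m$ exceeds the incumbent value $f^*$.

The αBB method [1,2] obtains such a bound by subtracting a quadratic from $f$. The size α of the quadratic is dictated by the most negative eigenvalue of the Hessian. Kazazakis and Adjiman [10], adapting a function used in tunnelling [5], proposed applying αBB to the μ-subenergy function

$$S(x)=\phi(f(x)),\qquad \phi(a)=-\ln\left(1+e^{-\mu(a-f^*)}\right), \tag{2}$$

and mapping the result back through $\phi^{-1}$. They found interval eigenvalue bounds to be of no use for $S$, and so estimated α from the Hessians on a rectangular grid.

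Sampled values of α had been used before with classical αBB [7,14], and underestimators fitted to samples are used in data-driven branch-and-bound [8,15]. A sampled α need not make the relaxation convex, so the value returned by a local solver need not be a lower bound. The experiments in [10] show that this happens on coarse grids. They also suggest that the number of samples needed grows little with the dimension. We know of no result that says when a sampled μ-subenergy bound can be trusted.

We therefore ask: *how dense must the sample be, as a function of μ, for the sampled bound to be valid?* We answer this for large μ and for the functions of Definition 2, which have a unique non-degenerate interior minimizer in the node. Table 1 summarizes the answer when the incumbent is not far above the minimum.

**Table 1** Critical sample sizes, of order $(\mu/\ln\mu)^p$. The entries are the exponents $p$; the constant factors depend on $N$ and on the class of functions

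| Sample set | $f^*-f^m>0$ fixed | $f^*\le f^m$ |
|---|---|---|
| Equal spacings, worst-case $f$ | $N2^{N-1}/(2^N-1)$ | $N/2$ |
| Best possible set, worst-case $f$ | $1$ | $N/2$ |
| Equal spacings, random offset, fixed smooth $f$ | $1$ | not treated |

The first entry equals $1,\ 4/3,\ 12/7,\ 32/15,\dots$ for $N=1,2,3,4,\dots$, and its origin is arithmetic. We show that validity depends on whether some sample has an objective value within about $(\ln\mu)/\mu$ of $\max(f^*,f^m)$. The question thus becomes how far a convex level surface can stay from a lattice.

Bambah and Chowla [3] showed by a greedy argument that every large $T$ is within $O(T^{1/4})$ of a sum of two squares. For convex functions of $N$ variables the same argument gives $O(T^{2^{-N}})$. Our main technical result, Theorem 2, shows that this is attained by functions whose Hessian is uniformly close to the identity.

The classical precedent for a lattice bound being attained by a specially built convex curve is due to Jarník [9], who treated the opposite problem of meeting many lattice points. We organize lattice subspaces by dimension, in the spirit of Nekhoroshev's resonance blocks [12] and of the clustering of lattice points near spheres used by Bourgain [4]. We are not aware of an earlier form of Theorem 2.

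The paper is organized as follows. Section 2 defines the sampled bound, and Sect. 3 reduces its validity to a condition on the sampled values of $f$. Section 4 contains the lattice results, from which Sect. 5 derives the sample sizes. An example is given in Sect. 6 and conclusions in Sect. 7.

## 2 Dependence of the αBB bound on the sample set

### 2.1 Preliminaries

We scale the variables so that $X=[-1,1]^N$. For a finite non-empty sample set $Z\subset X$, the sampled uniform shift is

$$\alpha=\max\left\{0,\,-\tfrac12\min_{z\in Z}\lambda_{\min}\big(\nabla^2S(z)\big)\right\}. \tag{3}$$

The relaxation and its image in the $f$-space are

$$L(x)=S(x)-\alpha\,(N-|x|^2),\qquad \ell(x)=\phi^{-1}(L(x)). \tag{4}$$

Since $\phi$ is an increasing bijection from $\mathbb R$ onto $(-\infty,0)$, the function $\ell$ is well defined. A local solver returns a stationary point $\bar x$, meaning that $\nabla L(\bar x)\cdot(y-\bar x)\ge0$ for all $y\in X$. The reported bound is $\ell(\bar x)$. The samples enter only through α. We write $f^+=\max(f^m,f^*)$.

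**Definition 1** The set $Z$ is *sound* for $f$ if $\ell(\bar x)\le f^m$ at every stationary point $\bar x$ of $L$. It is *misleading* for $f$ if $L$ has a local minimizer $\bar x$ with $\ell(\bar x)>f^+$.

A misleading sample can thus produce an invalid bound. If $f^*>f^m$, that bound also fathoms a node containing points better than the incumbent.

**Definition 2** Fix $\gamma>0$, $\Lambda\ge2\gamma$ and $0<r\le1/5$, and put $\delta=\gamma r^2/2$. The class $\mathcal W$ consists of the functions $f\in C^2(X)$ that attain the minimum value $f^m$ at a point $x^m$ such that:

1. the closed ball $B$ of radius $r$ about $x^m$ lies in $X$, and $\nabla^2f\succeq\gamma I$ on $B$;
2. $\|\nabla^2f\|\le\Lambda$ on $X$;
3. $f\ge f^m+\delta$ on $X\setminus B$.

Every $C^2$ function whose global minimizer in $X$ is unique and interior, with a positive definite Hessian there, belongs to such a class. It may have any number of other local minima.

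In Sects. 3–5 we assume that $f^*\le f^m+\delta/4$, and we put

$$\Delta=f^+-f^m,\qquad \tau=\frac{\ln\mu}{\mu},\qquad R=\sqrt{\Delta+\tau},\qquad t(x)=f(x)-f^+.$$

Unless stated otherwise, $c,C,h_0,\mu_0$ are positive constants that depend only on $N,\gamma,\Lambda,r$ and may change from line to line. We always take $\mu\ge\mu_0$, so that in particular $4\tau\le\delta/4$.

For $f\in\mathcal W$, strong convexity gives

$$f-f^m\ge\tfrac\gamma2|x-x^m|^2,\qquad|\nabla f|^2\ge2\gamma(f-f^m)\qquad\text{on }B. \tag{5}$$

On all of $X$ we have $|\nabla f|\le\Lambda|x-x^m|$ and $f-f^m\ge c|x-x^m|^2$. Hence

$$|\nabla f|\le C,\qquad|\nabla f|^2\le C(f-f^m)\qquad\text{on }X. \tag{6}$$

**Definition 3** Let $0<h_1\le\dots\le h_N$ and $\Gamma=h_1\mathbb Z\times\dots\times h_N\mathbb Z$. A *rectangular grid* with spacings $h_j$ and offset $\zeta$ is the set $(\zeta+\Gamma)\cap X$. Finitely many points of $\partial X$, such as the vertices, may be added to it.

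The ordering of the spacings is only a numbering of the variables.

### 2.2 Motivation

Let $s(x)=1/(1+e^{\mu(f(x)-f^*)})$. Differentiation of (2) gives

$$\nabla S=\mu s\,\nabla f,\qquad\nabla^2S=\mu s\left[\nabla^2f-\mu(1-s)\,\nabla f\,\nabla f^{T}\right]. \tag{7}$$

Well above the level $f^*$, the factor $s$ is tiny. Well below it, $1-s$ is tiny and $S$ inherits the convexity of $f$. The significant negative curvature is therefore confined to a thin shell.

If the sample misses this shell, α is almost zero. It may still dominate $S$ near the centre of the box, where $S$ is flatter still. The centre then becomes a spurious minimizer of $L$. This can occur even for convex $f$, for which classical αBB is exact with any sample.

## 3 The detection window of the μ-subenergy function

We first record a condition for soundness that does not require $L$ to be convex.

**Lemma 1** *Let $f\in C^2(X)$ and $G=\max_X|\nabla S|>0$. If $\alpha\ge3G$, then $Z$ is sound.*

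*Proof* Stationarity with $y=0$ gives $\nabla S(\bar x)\cdot\bar x+2\alpha|\bar x|^2\le0$. Thus $|\bar x|\le G/(2\alpha)\le1/6$. Since $X$ has diameter $2\sqrt N$,

$$L(\bar x)\le\min_XS+2\sqrt N\,G-3G\left(N-\tfrac1{36}\right)\le\min_X S=\phi(f^m).\qquad\square$$

**Theorem 1** *Let $f\in\mathcal W$.*

1. *If some $z\in Z$ satisfies $\tau/8\le t(z)\le\tau/4$, then $Z$ is sound.*
2. *Suppose that $|t(z)|\ge4\tau$ for all $z\in Z$. Then $Z$ is misleading in each of the following cases:*
   - *(a) $f$ is constant near the origin;*
   - *(b) $|x^m|\ge2r$, and some $z\in Z$ satisfies $f^+\le f(z)\le f^m+\delta/2$.*
3. *If $f^*\le f^m-2\tau$, then $\ell\ge f^m-2\tau$ on $X$, for every $Z$.*

*Proof* Put $\beta=e^{-\mu(f^+-f^*)}\in(0,1]$. Wherever $t\ge0$,

$$\tfrac12\beta e^{-\mu t}\le s\le\beta e^{-\mu t},\qquad1-s\ge\tfrac12,\qquad0<-S\le\beta e^{-\mu t}. \tag{8}$$

Points with $t<0$ exist only if $f^+=f^*$, in which case $\beta=1$. They lie in $B$ and satisfy $1-s\le e^{-\mu|t|}$.

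Consider a sample $z\in B$ with $t=t(z)\ge\tau/8$. By (5) and (8),

$$\mu(1-s)|\nabla f|^2\ge\mu\gamma(\Delta+t)\ge\tfrac\gamma8\ln\mu\ge2\Lambda .$$

Evaluating (7) in the direction of $\nabla f(z)$, we obtain

$$\alpha\ge\tfrac\gamma8\,\beta\mu^2e^{-\mu t}(\Delta+t). \tag{9}$$

(1) The given sample lies in $B$, so (9) yields $\alpha\ge c\beta\mu^{7/4}R^2$. By (6), (7) and (8),

$$G\le C\mu\beta\max_{u\ge0}e^{-\mu u}\sqrt{\Delta+u}\le C\mu\beta R.$$

Thus $\alpha/G\ge c\mu^{3/4}R\ge c\mu^{1/4}$, and Lemma 1 applies.

(2) At a sample with $t\le-4\tau$, the bracket in (7) is at least $(\gamma-C\mu^{-3})I$, which is positive definite. At a sample with $t\ge4\tau$, we have $\|\nabla^2S\|\le C\beta\mu^{-2}$. Hence $\alpha\le C\beta\mu^{-2}$.

At any point where $f\ge f^m+\delta$, it follows that

$$-L\le\beta e^{-3\mu\delta/4}+N\alpha<\beta\ln2\le\ln(1+\beta)=-\phi(f^+),$$

so that $\ell>f^+$. It remains to find a local minimizer of $L$ among these points.

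In case (a), the origin is a local minimizer of $L$. It lies outside $B$ because the Hessian of $f$ vanishes there.

In case (b), the given sample lies in $B$ and has $4\tau\le t\le\delta/2-\Delta$. So (9) gives $\alpha\ge\beta e^{-\mu(\delta/2-\Delta)}$. The ball $|x|\le r$ misses the interior of $B$. On this ball we therefore have $f\ge f^m+\delta$ and

$$-S\le\beta e^{-\mu(\delta-\Delta)}\le\alpha e^{-\mu\delta/2}<\alpha r^2 .$$

For $|x|=r$ this gives $L(x)-L(0)\ge S(x)+\alpha r^2>0$. The minimum of $L$ over the ball is thus attained in its interior.

(3) Here $\Delta=0$, $t\ge0$ and $\beta\mu^2\le1$. By (6)–(8),

$$\alpha\le\max_{u\ge0}\mu\beta e^{-\mu u}(\Lambda+C\mu u)\le C\mu\beta .$$

Hence $-L\le C\mu\beta\le\beta\mu^2\ln2\le\ln(1+\beta\mu^2)=-\phi(f^m-2\tau)$. □

*Remark 1* In case (b), no continuous descent path for $L$ starting at the centre of the box leaves the ball $|x|\le r$. The spurious minimizer is therefore the natural outcome of a local search from the centre.

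*Remark 2* Parts 1 and 3 justify the method on sufficiently sub-optimal nodes. When $f^*\le f^m-2\tau$, a sound sample yields a bound in $[f^m-2\tau,f^m]$.

## 4 Values of convex functions on a rectangular grid

Theorem 1 leads us to ask how closely the values of $f$ on a grid must approach a given level. For $D>0$ define

$$\omega(D)=D^{2^{-N}}\prod_{j=1}^Nh_j^{2^{1-j}}=D\prod_{j=1}^N\left(\frac{h_j}{\sqrt D}\right)^{2^{1-j}}. \tag{10}$$

Equivalently, $\omega(D)=D_0$, where

$$D_N=D,\qquad D_{j-1}=h_j\sqrt{D_j}\quad(j=N,\dots,1). \tag{11}$$

If $h_N^2\le D$, a downward induction shows that $h_j^2\le D_{j-1}\le D_j$ for all $j$.

### 4.1 Reaching a level

The following lemma is the greedy argument of [3], adapted to our class.

**Lemma 2** *Let $f\in\mathcal W$, $0<D\le\delta/2$ and $h_N^2\le cD$. Then every rectangular grid with spacings $h_j$ contains a point $z$ with*

$$D-C\omega(D)\le f(z)-f^m\le D.$$

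*Proof* Take $c\le1$ so small that $N\Lambda h_N^2\le D$ and $h_N\le r/4$. By (5), a point with $f-f^m\le D$ is within $r/\sqrt2$ of $x^m$. It therefore stays in $B$ when moved by at most $h_N$.

We choose the grid coordinates $z_N,\dots,z_1$ in turn. Put

$$V_j=\{x\in X:x_i=z_i\text{ for }i>j\},\qquad m_j=\min_{V_j}(f-f^m),\qquad b_j=\Lambda\sum_{i\le j}h_i^2 .$$

We maintain, with constants $C_j$, the inequalities

$$D-C_jD_j\le m_j\le D-b_j. \tag{12}$$

They hold for $j=N$ with $C_N=1$, and for $j=0$ they are the assertion.

Assume (12) for some $j\ge1$. Let $y$ minimize $f$ on $V_j$, so that $\partial_if(y)=0$ for $i\le j$. Define

$$g(u)=\min\{f(x)-f^m:x\in V_j,\ x_j=u\}.$$

At the grid value nearest to $y_j$ we have $g\le m_j+\Lambda h_j^2\le D-b_{j-1}$. Let $z_j$ be the largest grid value with $g(z_j)\le D-b_{j-1}$, and let $x$ attain $g(z_j)=m_{j-1}$.

Strong convexity on $B$ gives $\frac\gamma2|x-y|^2\le m_{j-1}-m_j\le C_jD_j$. Hence $|\partial_jf(x)|\le\Lambda|x-y|\le C\sqrt{D_j}$. By the maximality of $z_j$,

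$$D-b_{j-1}<g(z_j+h_j)\le f(x+h_je_j)-f^m\le m_{j-1}+Ch_j\sqrt{D_j}+\Lambda h_j^2 .$$

Since $b_{j-1}\le N\Lambda h_j^2$ and $h_j^2\le D_{j-1}=h_j\sqrt{D_j}$, this proves (12) for $j-1$. □

### 4.2 Avoiding a level

Lemma 2 inspects only a small part of the level surface, so one might expect much closer grid points elsewhere. The next theorem shows that the surface can avoid all of them simultaneously.

**Theorem 2** *For every $N\ge1$ and $0<\eta\le1/2$ there is $c=c(N,\eta)>0$ with the following property. For all spacings $h_1\le\dots\le h_N$ and every $T\ge h_N^2$, there is $F\in C^\infty(\mathbb R^N)$ such that*

$$F\ge F(0)=0,\qquad\|\nabla^2F-I\|\le\eta,\qquad|F(z)-T|\ge c\,\omega(T)\quad\text{for all }z\in\Gamma .$$

*Proof* We deform $|x|^2/2$ in $N$ stages. The first stage keeps the level surface from being nearly tangent to lattice hyperplanes. Later stages do the same for lattice subspaces of decreasing dimension, and the last stage treats single points.

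*Constants.* Fix a smooth $\chi:\mathbb R^N\to[0,1]$ that equals $1$ for $|x|\le1/2$ and $0$ for $|x|\ge1$. Choose $M\ge6$ with $2\max\|\nabla^2\chi\|/M^2\le\eta/N$. Put $C_1=4M^2+N+4$ and $K=2C_1^2$. With $D_d$ given by (11) for $D=T$, let $a_d=K^{d-N}D_d$. Then $a_N=T$, $a_0=K^{-N}\omega(T)$, and

$$a_{d+1}\ge Ka_d,\qquad a_{d+1}h_{d+1}^2\ge Ka_d^2\qquad(0\le d<N). \tag{13}$$

*Flats.* A *flat* of dimension $d$ is a set $V=z+E$, where $z\in\Gamma$ and $E$ is a $d$-dimensional subspace spanned by vectors of Γ. We call $V$ *short* if $E$ is spanned by vectors of Γ of length at most $\sqrt{a_d}$. All points of Γ are short flats. Define

$$q(V)=\frac{\operatorname{covol}(E\cap\Gamma)}{h_1\cdots h_d},\qquad A(V)=\frac{a_d}{q(V)^2},$$

with $q(V)=1$ for $d=0$. The Cauchy–Binet formula, applied to a basis of $E\cap\Gamma$, shows that $q(V)\ge1$. Parallel flats have the same $q$ and $A$.

Let $v\in\Gamma\setminus E$, $\sigma=\operatorname{dist}(v,E)$ and $W=V+\mathbb Rv$. Then $E\cap\Gamma$ and $v$ generate a sublattice of $(E+\mathbb Rv)\cap\Gamma$ with covolume $\sigma\operatorname{covol}(E\cap\Gamma)$. Thus $q(W)\le q(V)\sigma/h_{d+1}$, and (13) gives

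$$A(W)\ge\frac{Ka_d^2}{q(V)^2\sigma^2}. \tag{14}$$

*Induction.* For $d=N,\dots,0$ we construct a smooth $F_d$ with $F_d\ge F_d(0)=0$ and $\|\nabla^2F_d-I\|\le(N-d)\eta/N$, such that

$$\left|\min_VF_d-T\right|\ge A(V)\quad\text{for every short flat }V\text{ of dimension }d. \tag{15}$$

The function $F_N=|x|^2/2$ has these properties, and $F_0$ will prove the theorem with $c=K^{-N}$.

Suppose that $F=F_{d+1}$ has been constructed. Then $\frac12I\preceq\nabla^2F\preceq2I$. Write $m_V$ for the minimum of $F$ on a flat $V$, and $x_V$ for the minimizer. Call $V$ *bad* if it is short, has dimension $d$, and satisfies $|m_V-T|<A(V)$. Put $\rho_V=M\sqrt{A(V)}$.

*Claim. Let $V$ be bad, and let $V'\ne V$ be a short flat of dimension $d$ with $|x_{V'}-x_V|\le2\rho_V$. Then $V'$ is parallel to $V$, and $|m_{V'}-T|\ge3A(V)$.*

Suppose that the claim fails. Write $q=q(V)$, $A=A(V)$, $w=x_{V'}-x_V$ and $g=\nabla F(x_V)$. Note that $g$ is orthogonal to the direction space $E$ of $V$. We first find $v\in\Gamma\setminus E$ with

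$$|v|\le C_1\sqrt{a_d},\qquad|g\cdot v|\le C_1a_d/q. \tag{16}$$

(i) Suppose that $V'$ is not parallel to $V$. Some vector $v\in\Gamma$ in the direction space of $V'$, of length at most $\sqrt{a_d}$, then lies outside $E$. As $\nabla F(x_{V'})\cdot v=0$, we have

$$|g\cdot v|\le2|w||v|\le4Ma_d/q .$$

(ii) Suppose that $V'=V+v_0$ with $v_0\in\Gamma\setminus E$, and that $|m_{V'}-T|<3A$. Expand $w-v_0\in E$ in a basis of vectors of Γ of length at most $\sqrt{a_d}$, and round the coefficients to integers. This gives $v\in v_0+(E\cap\Gamma)$ with $|v-w|\le N\sqrt{a_d}$, so $|v|\le(2M+N)\sqrt{a_d}$. Since $v-w\in E$, Taylor's formula gives

$$|g\cdot v|=|g\cdot w|\le|m_{V'}-m_V|+|w|^2\le(4+4M^2)A\le C_1a_d/q .$$

So (16) holds in both cases. The flat $W=V+\mathbb Rv$ has dimension $d+1$. It is short because $C_1^2a_d\le a_{d+1}$. The projection of $g$ onto its direction space has length $|g\cdot v|/\sigma$, so strong convexity gives

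$$0\le m_V-m_W\le(g\cdot v)^2/\sigma^2 .$$

Using $\sigma^2\le|v|^2\le C_1^2a_d$ and (14), we obtain

$$|m_W-T|<\frac{a_d}{q^2}+\frac{C_1^2a_d^2}{q^2\sigma^2}\le\frac{2C_1^2a_d^2}{q^2\sigma^2}\le A(W).$$

This contradicts (15) for $d+1$ and proves the claim.

*The deformation.* For each bad $V$, let $B_V$ be the closed ball of radius $\rho_V$ about $x_V$. These balls are pairwise disjoint: if two of them met, the claim applied to the flat with the larger radius would show that the other flat is not bad.

There are finitely many balls. Indeed, their centres lie in a bounded set, and their radii take finitely many positive values because there are finitely many short directions.

None of them contains the origin. To see this, note that $F(x)\le|x|^2$ and $T\ge Ka_d$, so that

$$|x_V|^2\ge m_V>T-a_d\ge T/2\ge M^2a_d\ge\rho_V^2 .$$

Now define

$$F_d(x)=F(x)+\sum_{V\text{ bad}}2A(V)\,\chi\!\left(\frac{x-x_V}{\rho_V}\right).$$

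Then $F_d\ge F$ and $F_d(0)=0$. By disjointness and the choice of $M$, the Hessian changes by at most $\eta/N$. It remains to verify (15).

Let $V$ be bad, and let $x\in V$. If $|x-x_V|\le\rho_V/2$, then $F_d(x)\ge m_V+2A(V)$ by construction. Otherwise $F(x)\ge m_V+\rho_V^2/16\ge m_V+2A(V)$. Hence $\min_VF_d\ge T+A(V)$.

Let $V'$ be short, of dimension $d$, and not bad. If $m_{V'}\ge T+A(V')$, then (15) follows from $F_d\ge F$. Otherwise $m_{V'}\le T-A(V')$, and there are two possibilities.

- If $x_{V'}$ lies in no ball $B_V$, then $F_d(x_{V'})=m_{V'}\le T-A(V')$.
- If $x_{V'}\in B_V$, the claim gives $A(V')=A(V)$ and $m_{V'}\le T-3A(V)$. Hence $F_d(x_{V'})\le m_{V'}+2A(V)\le T-A(V')$.

In both cases (15) holds, which completes the induction. □

*Remark 3* For $\Gamma=\mathbb Z^N$, Theorem 2 gives a gap of order $T^{2^{-N}}$. For $N=2$, it follows that no argument using only uniform closeness of the Hessian to a constant multiple of $I$ can improve the order $T^{1/4}$ of Bambah and Chowla. The function $F$ depends on $T$, and its higher derivatives are not uniformly controlled after rescaling. The theorem says nothing about gaps between actual sums of squares.

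## 5 Sample sizes for μ-subenergy bounds

### 5.1 Rectangular grids

The reliability of a grid is governed by the single quantity

$$\Theta=\max\left\{\frac{h_N}{R},\ \frac{\omega(R^2)}{\tau}\right\}. \tag{17}$$

The first term compares the coarsest spacing with the size of the well below the incumbent. The second compares the gap of Sect. 4 with the width of the detection window.

**Theorem 3** *Let $\mu\ge\mu_0$ and $f^*\le f^m+\delta/4$, and let $Z$ be a rectangular grid with any offset.*

1. *If $\Theta\le c$, then $Z$ is sound for every $f\in\mathcal W$.*
2. *If $\Theta\ge C$ and $h_N\le h_0$, then $Z$ is misleading for some $f\in\mathcal W$. This $f$ can be taken $C^\infty$, with $\gamma I\preceq\nabla^2f\preceq2\gamma I$ on all of $X$.*

*Proof* (1) Put $D=\Delta+\tau/4$, so that $R^2/4\le D\le R^2$ and $D\le\delta/2$. For small $c$, Lemma 2 applies, and its error is at most $C\omega(R^2)\le\tau/8$. It yields a sample with $\tau/8\le t(z)\le\tau/4$. Theorem 1(1) concludes the proof.

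(2) We construct $f$ with the stated Hessian bounds and with minimizer $y\in[\frac12,\frac34]^N$. Any such $f$ belongs to $\mathcal W$ and has $|x^m|\ge2r$. For small $h_0$, Lemma 2 with $D=\delta/2$ gives a sample with

$$f^m+\delta/4\le f(z)\le f^m+\delta/2 .$$

So condition (b) of Theorem 1 holds. Points of $\partial X$ have $t\ge3\delta/4\ge4\tau$. It therefore suffices to arrange that $|t|\ge4\tau$ on $(\zeta+\Gamma)\cap X$. Put $\kappa=\sqrt{32/\gamma}$.

Suppose first that $h_N\ge\kappa R$. Take $f=f^m+\frac\gamma2|x-y|^2$, with $y_N$ midway between two consecutive grid values. On $\zeta+\Gamma$ we then have

$$f-f^m\ge\gamma h_N^2/8\ge4R^2\ge\Delta+4\tau .$$

Suppose now that $h_N<\kappa R$. For $C>\kappa$, the hypothesis means that $\omega(R^2)\ge C\tau$. By (10), $\omega(R^2)\le\max(1,\kappa)^2R^2$. So for large $C$ we have $R^2\ge2\tau$, that is, $\Delta\ge R^2/2$. Put $T=2\Delta/(3\gamma)$. Then $T\ge R^2/(3\gamma)\ge(h_N/10)^2$.

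Apply Theorem 2 with $\eta=1/3$ to the lattice $\Gamma/10$, which contains Γ. With $y$ a grid point in $[\frac12,\frac34]^N$, set

$$f(x)=f^m+\tfrac{3\gamma}2F(x-y).$$

Its Hessian lies between $\gamma I$ and $2\gamma I$. On $\zeta+\Gamma$,

$$|t(z)|=\tfrac{3\gamma}2\,|F(z-y)-T|\ge c'\omega(R^2)\ge c'C\tau,$$

where $c'>0$ does not depend on $C$. Taking $C\ge4/c'$ completes the proof. □

**Corollary 1** *For grids with all spacings equal to $h\le h_0$, the critical spacing is*

$$h_*=\left(\tau R^{-2^{1-N}}\right)^{1/(2-2^{1-N})}.$$

*Such a grid is sound for all $f\in\mathcal W$ if $h\le ch_*$, and misleading for some $f\in\mathcal W$ if $h\ge Ch_*$. As $\mu\to\infty$, the critical number of points has order $(\mu/\ln\mu)^{N2^{N-1}/(2^N-1)}$ for fixed $\Delta>0$, and order $(\mu/\ln\mu)^{N/2}$ for $\Delta=0$.*

*Proof* We have $\omega(R^2)/\tau=(h/h_*)^{2-2^{1-N}}$. Also $h_*\le R$, because $\tau\le R^2$. Apply Theorem 3, and note that the grid has of the order of $h^{-N}$ points. □

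### 5.2 Arbitrary sample sets

In (10) the finest spacing carries the largest exponent. This suggests spending all the refinement on one axis. The next theorem shows that doing so is optimal among all sample sets chosen independently of $f$. Put

$$n_*=\tau^{-1}R^{2-N}.$$

**Theorem 4** *Let $\mu\ge\mu_0$ and $f^*\le f^m+\delta/4$.*

1. *There is a rectangular grid with at most $Cn_*$ points, containing the vertices of $X$, that is sound for every $f\in\mathcal W$.*
2. *Every sample set with at most $cn_*$ points is misleading for some $f\in\mathcal W$.*

*Proof* (1) Take $h_1=c\tau/R$ and $h_2=\dots=h_N=cR$, with $c\le1$ as in Theorem 3(1). By (10), $\omega(R^2)\le h_1R=c\tau$, so $\Theta\le c$. Rounding each $2/h_j$ up to an integer does not increase Θ, and it allows the grid to contain the vertices. The number of points is at most $C/(h_1\cdots h_N)\le Cn_*$.

(2) Define

$$\psi(u)=\begin{cases}u,&0\le u\le1,\\(2-u)^2(3u-2),&1\le u\le2,\\0,&u\ge2.\end{cases}$$

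This function is $C^1$, with $0\le\psi(u)\le u$ and $|\psi'|\le2$. For $y\in[\frac12,\frac34]^N$, put

$$f_y(x)=f^m+\gamma r^2\int_0^{|x-y|/r}\psi(u)\,du .$$

The eigenvalues of its Hessian have the form $\gamma\psi'(u)$ or $\gamma\psi(u)/u$, so $f_y\in\mathcal W$. It is constant near the origin, because $|y|>2r$.

For $f_y$, a sample $z$ has $|t(z)|<4\tau$ exactly when $\big|\frac\gamma2|z-y|^2-\Delta\big|<4\tau$. For fixed $z$, the set of such $y$ has volume at most

$$C\left[(\Delta+4\tau)^{N/2}-\max(\Delta-4\tau,0)^{N/2}\right]\le C\tau R^{N-2}=C/n_* .$$

If $|Z|\le cn_*$ with $c$ small, these sets cannot cover $[\frac12,\frac34]^N$. For an uncovered $y$, Theorem 1(2a) applies. □

*Remark 4* The value of Δ need not be known exactly. Given a fixed $\Delta_1>0$, the spacings $h_1=c\tau$ and $h_2=\dots=h_N=c\sqrt{\Delta_1}$ give a small Θ for all $\Delta\in[\Delta_1,\delta/4]$ once μ is large. This grid has $O(\mu/\ln\mu)$ points.

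### 5.3 Grids with a random offset

The functions in Theorem 3(2) are adapted to the grid. For a fixed smooth function and a fixed $\Delta>0$, most positions of the grid behave much better. The proof uses Kendall's variance method [11]; see [6] for precise variance results on thin annuli.

We need the following standard estimate [13, Chap. VIII, Sect. 3]. The Fourier transform of a smooth density on a smooth compact hypersurface with non-vanishing Gaussian curvature is $O(|\xi|^{-(N-1)/2})$. The constant is uniform over compact smooth families. For $N=1$ the statement is trivial.

**Theorem 5** *Fix $f\in\mathcal W\cap C^\infty(X)$ and $f^m<f^*\le f^m+\delta/4$. Let $Z$ have equal spacings $h\le h_0$ and an offset uniformly distributed in $[0,h)^N$. Put $\nu=\tau h^{-N}$. There is a constant $C_f$, depending also on $f$ and $f^*$, such that for all sufficiently large μ:*

1. *$Z$ is sound with probability at least $1-C_f/\nu$;*
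2. *if $|x^m|\ge2r$, then $Z$ is misleading with probability at least $1-C_f\nu$.*

*Proof* The level sets $\{f=a\}$, for $a\in[f^m+\Delta/2,\,f^m+\delta/2]$, form a compact smooth family of convex hypersurfaces with positive curvature. By the coarea formula, the shells

$$U=\{\tau/8\le t\le\tau/4\},\qquad U'=\{|t|<4\tau\}$$

have volumes between constant multiples of τ.

(1) Let $Y$ be the number of samples in $U$. Its mean is $|U|h^{-N}\ge\nu/C_f$. Parseval's identity in the offset gives

$$\operatorname{Var}Y=h^{-2N}\sum_{k\in\mathbb Z^N\setminus\{0\}}\big|\widehat{1_U}(k/h)\big|^2 .$$

The coarea formula and the cited estimate give $|\widehat{1_U}(\xi)|\le C_f\tau|\xi|^{-(N-1)/2}$. Writing $U$ as the difference of two sublevel sets and using the divergence theorem, we also get $|\widehat{1_U}(\xi)|\le C_f|\xi|^{-(N+1)/2}$.

There are $O(j^{N-1})$ vectors $k$ with $\max_i|k_i|=j$. Therefore

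$$\operatorname{Var}Y\le C_fh^{-N-1}\sum_{j\ge1}\min(\tau,h/j)^2\le C_fh^{-N-1}\int_0^\infty\min(\tau,h/u)^2\,du=2C_f\nu .$$

Chebyshev's inequality gives $\Pr(Y=0)\le C_f/\nu$, after enlarging $C_f$. When $Y\ge1$, Theorem 1(1) applies.

(2) The expected number of samples in $U'$ is at most $C_f\nu$. Condition (b) of Theorem 1 holds for every offset, by Lemma 2 with $D=\delta/2$. So $Z$ is misleading whenever it misses $U'$. □

## 6 Illustrative example

The failure described above already occurs for $\mu=10$, the value used in [10]. Let $f(x)=100(x-0.6)^2$ on $[-1,1]$, and let $f^*=2$. The node contains the minimum value $0$ and must not be fathomed. Table 2 is computed directly from (3), (4) and (7), without appeal to the asymptotic results.

**Table 2** Sampled bounds for $f(x)=100(x-0.6)^2$, $f^*=2$ and $\mu=10$, on grids containing both end points

| Spacing | Points | Sampled values of $f$ next to $f^*$ | α | Reported bound |
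|---|---|---|---|---|
| 0.2 | 11 | 0 and 4 | $1.63\cdot10^{-4}$ | 2.87 at the centre (invalid) |
| 0.1 | 21 | 1 and 4 | $1.63\cdot10^{-4}$ | 2.87 at the centre (invalid) |
| 0.05 | 41 | 1 and 2.25 | $3.08\cdot10^{3}$ | valid at every stationary point |

On the first two grids, α is determined by the samples with $f=4$, where $S''\approx-3.26\cdot10^{-4}$. For $|x|\le0.1$ we have $|S|\le e^{-230}$. Hence $L$ has a local minimizer very close to $0$, with value approximately $-\alpha$. The reported bound is $2-0.1\ln(e^\alpha-1)\approx2.87$, and the node is fathomed. This happens although $f$ is a convex quadratic and its minimizer is itself a sample point.

The third grid has samples at $f=2.25$, close to the level $f^*$. Since $\max|S'|\le283$, Lemma 1 shows that it is sound.

## 7 Conclusions

For large μ and a node with a unique non-degenerate interior minimizer, the validity of a sampled μ-subenergy bound is governed by a shell of objective values. This shell has width of order $(\ln\mu)/\mu$ and lies at the level $\max(f^*,f^m)$. For incumbents not far above the minimum, we found matching conditions for every fine rectangular grid, and the optimal order of the sample size over all sample sets. Above these thresholds the sampled bound is rigorous, whether or not the relaxation is convex.

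The effect of the dimension depends on the incumbent. When $f^*$ exceeds $f^m$ by a fixed amount, the exponent of $\mu/\ln\mu$ can be made equal to one in every dimension. When $f^*\le f^m$, as in the experiments of [10], the exponent $N/2$ cannot be avoided. The weak dependence on dimension observed there at $\mu=10$ therefore cannot persist in the worst case as μ grows.

The results have limits. The thresholds are determined up to constants, which depend on $N$ and on the class $\mathcal W$. We have not treated degenerate or boundary minimizers, or non-uniform shifts. We have also assumed that the samples are used only to estimate α. A code that additionally compares the sampled values of $f$ with $f^*$ would keep any node with a sample below the incumbent, although this does not by itself make the reported bound valid. The worst-case exponent for equal spacings under uniform bounds on higher derivatives of $f$ remains to be determined.
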